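\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\T}{\mathsf T_2}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Ent}{\mathrm H}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Talagrand inequalities along Wasserstein geodesics\\ beyond strong log-concavity}
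\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gozlan, Malamut and Waldspurger proved a sharp Talagrand inequality $T_2$ along the Wasserstein geodesic $(\mu_t)$ between two strongly log-concave measures. We extend it to endpoints of zero or negative curvature. Suppose that the potential of $\mu_i$, defined on a convex domain of $\R^n$, is $(-K_i)$-convex and differs from a $\kappa_i$-convex function, $\kappa_i>0$, by a function of oscillation at most $M_i$. If $K_iM_i<\kappa_i$ for $i=0,1$, then
\[
 W_2(\mu_t,\nu)\leq\sqrt2\left(\frac{1-t}{\sqrt{\kappa_0^*}}+\frac t{\sqrt{\kappa_1^*}}\right)\sqrt{\Ent(\nu\mid\mu_t)},
\]
where $\kappa_i^*>0$ is explicit, independent of $n$, and equal to $\kappa_i$ when $M_i=0$. For log-concave densities supported in balls of radii $R_0$ and $R_1$, this bounds the $T_2$ constant of $\mu_t$ by $e((1-t)R_0+tR_1)^2$. A dimension-free $T_2$ inequality still holds if the condition $K_iM_i<\kappa_i$ is imposed only on $\mu_1$, and $\mu_0$ may then also be multiplied by any log-Lipschitz factor. An example in $\R^3$ shows that the linear growth in $K_0$ of this last bound is optimal.
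\end{abstract}

\section{Introduction}

This paper looks for conditions on two probability measures $\mu_0,\mu_1$ on $\R^n$ under which their Wasserstein geodesic $(\mu_t)$ satisfies Talagrand's inequality with a dimension-free constant. We give two such conditions, both weaker than strong log-concavity. The first treats the endpoints symmetrically and contains the known sharp inequality. The second allows one endpoint to have several well separated modes. A counterexample then shows that bounded perturbations of the endpoints cannot be allowed without a further hypothesis. The Talagrand constant $\T$ and the Poincar\'e constant $C_P$ are defined at the end of this introduction.

The problem originates in a question of Aishwarya and Rotem \cite{AR}, related to the Gaussian Brunn--Minkowski inequality. Han and Zhu \cite{HZ1} answered it with a sharp bound on $C_P(\mu_t)$ for $\kappa_i$-strongly log-concave endpoints. Under the same hypothesis, Gozlan, Malamut and Waldspurger \cite[Theorem~2.1]{GMW} obtained the stronger estimate
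\begin{equation}\label{eq:GMW}
 \T(\mu_t)\leq2\left(\frac{1-t}{\sqrt{\kappa_0}}+\frac t{\sqrt{\kappa_1}}\right)^2.
\end{equation}
They also showed that $\sqrt{\T}$ is convex along monotone interpolation on the line, and that in the plane $\T(\mu_t)$ can be infinite although $\T(\mu_0)$ and $\T(\mu_1)$ are finite. Some hypothesis on the shape of the endpoints is therefore needed. However, \eqref{eq:GMW} gives no information on the uniform measure on a convex body, on the density $e^{-|x|^4}$, or on a double-well potential.

For $\kappa>0$ and $K,M\geq0$, let $\Sc(\kappa,K,M)$ be the class of probability measures $\mu=e^{-V}\mathbf 1_\Omega\dd x$, with $\Omega\subset\R^n$ open and convex, such that on $\Omega$
\begin{equation}\label{eq:class}
 V\text{ is $(-K)$-convex},\qquad V=\bar V+g,\qquad \bar V\text{ is $\kappa$-convex},\qquad 0\leq g\leq M.
\end{equation}
The $\kappa$-strongly log-concave measures form the class $\Sc(\kappa,0,0)$. We attach to the three parameters the \emph{effective curvature}
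\begin{equation}\label{eq:kstar}
 \kappa^*=\sup_{\varepsilon>0}\left\{\frac{\varepsilon}{1+\varepsilon}\,e^{-\varepsilon M}\kappa-\bigl(1-e^{-\varepsilon M}\bigr)K\right\}.
\end{equation}
It equals $\kappa$ when $M=0$, and it is positive when $KM<\kappa$. Our main result, Theorem~\ref{thm:main}, states that if $\mu_i\in\Sc(\kappa_i,K_i,M_i)$ and $K_iM_i<\kappa_i$ for $i=0,1$, then
\begin{equation}\label{eq:intro-main}
 \T(\mu_t)\leq2\left(\frac{1-t}{\sqrt{\kappa_0^*}}+\frac t{\sqrt{\kappa_1^*}}\right)^2.
\end{equation}
The sharp inequality \eqref{eq:GMW} is the case $M_0=M_1=0$.

For log-concave endpoints one can take $K_i=0$, so that $M_i$ is unrestricted. If $\mu_i$ is log-concave and supported in a ball of radius $R_i$, Corollary~\ref{cor:ball} gives
\begin{equation}\label{eq:intro-ball}
 \T(\mu_t)\leq e\bigl((1-t)R_0+tR_1\bigr)^2.
\end{equation}
This is a bound of Payne--Weinberger type \cite{PW}, although displacement interpolation does not preserve convexity of supports \cite{SW}. More generally, let $\T^\sharp(\mu)$ be the supremum of $\T(\mu')$ over the probability measures $\mu'$ having a log-concave density with respect to $\mu$. Theorem~\ref{thm:logconcave} shows that, for all log-concave endpoints and $t\in(0,1)$,
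\begin{equation}\label{eq:intro-sharp}
 \sqrt{\T(\mu_t)}\leq10\left((1-t)\sqrt{\T^\sharp(\mu_0)}+t\sqrt{\T^\sharp(\mu_1)}\right).
\end{equation}
Consequently, if a family of log-concave measures is stable under multiplication by log-concave densities, then a uniform $T_2$ inequality holds along the geodesics between its members if and only if one holds for the members themselves.

\medskip

The condition $KM<\kappa$ is needed at one endpoint only. Let $\mu_1\in\Sc(\kappa_1,K_1,M_1)$ with $K_1M_1<\kappa_1$. Let $\mu_0$ be proportional to $e^{-U}\mu$, where $U$ is $L$-Lipschitz and $\mu\in\Sc(\kappa_0,K_0,M_0)$, with no restriction on $K_0$, $M_0$ or $L$. We prove in Theorem~\ref{thm:onesided} that
\begin{equation}\label{eq:intro-onesided}
 \T(\mu_t)\leq Ce^{3(M_0+L^2/\kappa_0)}\left(\frac{(1-t)^2}{\kappa_0}+\Bigl(1+\frac{K_0M_0}{\kappa_0}\Bigr)\frac{t^2}{\kappa_1^*}\right),
\end{equation}
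with $C$ universal. For instance, $\mu_0$ can be the Gaussian convolution of any compactly supported measure, or have a smooth potential that is strongly convex only outside a ball. We do not know whether a dimension-free bound holds when both endpoints are of this general type.

For a single measure, logarithmic Sobolev and Talagrand inequalities are stable under bounded perturbations \cite{HS,GRS}, with better constants under convexity assumptions \cite{Milman}. These results do not apply directly to $\mu_t$, because perturbing an endpoint changes the optimal map. In fact, their analogue for geodesics is false. For any $M>0$, $t\in(0,1)$ and large $K$, Proposition~\ref{prop:counter} provides $\mu_0\in\Sc(1,K,M)$ and a $1$-strongly log-concave Gaussian $\mu_1$ on $\R^3$ with $C_P(\mu_t)\geq c(M,t)K$. Thus semiconvexity cannot be dropped from \eqref{eq:class}, and the growth in $K_0$ in \eqref{eq:intro-onesided} is optimal.

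\medskip

Our proofs use the coupling of \cite{GMW}, which reduces \eqref{eq:GMW} to Kolesnikov's inequality for two optimal maps with a common source \cite{Kolesnikov}. The new step is to apply that inequality to a reweighted measure $G\mu$, and to control the cost of the reweighting by the chain rule for entropy. This can be seen as a transport counterpart of the use of auxiliary weights in the Bakry--\'Emery criterion, for which see \cite{ABJ}.

Two other lines of work are close to ours. First, the infinitesimal form of a two-map inequality is a flux estimate for the linearized Monge--Amp\`ere operator. Letrouit and Manole \cite{LM} and Han and Zhu \cite{HZ2} relate this estimate to the stability of Brenier potentials. It is known to hold for uniform measures on convex bodies \cite[Theorems~1.3 and~6.7]{HZ2}, which is the linear precursor of \eqref{eq:intro-ball}. It can fail for densities with oscillating conditional laws \cite[Proposition~6.11]{HZ2}, and our counterexample uses oscillations of the same kind. Second, $\mu_t$ inherits $T_2$ from $\mu_0$ whenever the Brenier map is Lipschitz. For a standard Gaussian source, such bounds are given by Caffarelli's theorem \cite{Caffarelli} and its recent extensions \cite{Gw1,Gw2}. Our hypotheses give no Lipschitz bound on the Brenier map or its inverse, as one sees from anisotropic Gaussian endpoints.

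We prove \eqref{eq:intro-main} in Section~\ref{sec:main} and apply it to log-concave measures in Section~\ref{sec:logconcave}. Section~\ref{sec:onesided} is devoted to \eqref{eq:intro-onesided}, and Section~\ref{sec:counter} to the counterexample.

\subsection*{Notation}
We write $\Pp_2(\R^n)$ for the probability measures with finite second moment, $W_2$ for the quadratic Wasserstein distance, and $\Ent(\nu\mid\mu)$ for the relative entropy. The constants $\T(\mu)$ and $C_P(\mu)$ are the least elements of $[0,+\infty]$ such that
\[
 W_2^2(\mu,\nu)\leq\T(\mu)\Ent(\nu\mid\mu),\qquad \Var_\mu(f)\leq C_P(\mu)\int|\nabla f|^2\dd\mu,
\]
for all probability measures $\nu$ and all $f\in C_c^\infty(\R^n)$. Since $2C_P\leq\T$ \cite{OV}, each of our upper bounds also yields a Poincar\'e inequality.

All endpoints, and all log-concave measures, are assumed absolutely continuous. We denote by $\nabla\Phi$ the Brenier map from $\mu_0$ to $\mu_1$, and set $F_t=(1-t)\id+t\nabla\Phi$ and $\mu_t=(F_t)_\#\mu_0$. The Legendre transform of $\Phi$ is $\Phi^*$.

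A function $V$ on an open convex set is $\rho$-convex if $V-\rho|\cdot|^2/2$ is convex, and semiconvex if this holds for some $\rho\in\R$. It is then differentiable almost everywhere. For any function $V$ differentiable at $x$, put
\[
 D_V(y,x)=V(y)-V(x)-\nabla V(x)\cdot(y-x).
\]
If $V$ is $\rho$-convex, then $D_V(y,x)\geq\rho|y-x|^2/2$. The letters $c,C$ denote positive constants, which are universal unless otherwise indicated.

\section{Talagrand inequality under effective curvature bounds}\label{sec:main}

This section establishes \eqref{eq:intro-main}.

\begin{theorem}[Interpolation under effective curvature bounds]\label{thm:main}
For $i=0,1$, let $\mu_i\in\Sc(\kappa_i,K_i,M_i)$ with $K_iM_i<\kappa_i$, and define $\kappa_i^*$ by \eqref{eq:kstar}. Then $\kappa_i^*>0$ and, for every $t\in[0,1]$ and every probability measure $\nu$ on $\R^n$,
\[
 W_2(\mu_t,\nu)\leq\sqrt2\left(\frac{1-t}{\sqrt{\kappa_0^*}}+\frac t{\sqrt{\kappa_1^*}}\right)\sqrt{\Ent(\nu\mid\mu_t)}.
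\]
\end{theorem}

The effective curvature satisfies
\begin{equation}\label{eq:kstar-bounds}
 \kappa^*\geq\frac{(\kappa-KM)^2}{4\kappa(1+M)}\quad\text{if }KM<\kappa,
 \qquad\qquad
 \kappa^*\geq\frac{\kappa}{e(1+M)}\quad\text{if }K=0.
\end{equation}
Indeed, $e^{-\varepsilon M}/(1+\varepsilon)\geq1-\varepsilon(1+M)$, so the expression in \eqref{eq:kstar} is at least $\varepsilon(\kappa-KM)-\varepsilon^2\kappa(1+M)$. Optimizing gives the first bound. For the second, take $\varepsilon=1/M$ if $M>0$, and recall that $\kappa^*=\kappa$ if $M=0$.

We call $(X,Y)$ a \emph{Brenier pair} if $X=\nabla a(Z)$ and $Y=\nabla b(Z)$ almost surely, where $a,b$ are convex functions, $Z$ has an absolutely continuous law, and $X,Y,Z$ are square integrable. A Brenier pair remains one if the underlying probability $\PP$ is replaced by a probability having a bounded density with respect to $\PP$.

The first lemma is Kolesnikov's inequality \cite{Kolesnikov}, written with the cost $D_V$ as in \cite{CE}. The proof follows that of \cite[Lemma~2.2]{GMW}.

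\begin{lemma}[Two-map inequality]\label{lem:bregman}
Let $\mu=e^{-V}\mathbf 1_\Omega\dd x$, with $V$ semiconvex on the open convex set $\Omega$. Let $(X,Y)$ be a Brenier pair with $X\sim\mu$, $Y\sim\nu$ and $\Ent(\nu\mid\mu)<\infty$. Then $D_V(Y,X)$ is integrable and
\[
 \E D_V(Y,X)\leq\Ent(\nu\mid\mu).
\]
\end{lemma}

\begin{proof}
Let $K\geq0$ be such that $V$ is $(-K)$-convex. Then $V$ has a quadratic minorant. Hence, for $\sigma\in\Pp_2(\R^n)$ concentrated on $\Omega$,
\[
 \Ent(\sigma\mid\mu)=\Ent(\sigma\mid\mathrm{Leb})+\int V\dd\sigma,
\]
with both terms in $(-\infty,+\infty]$. In particular, both are finite for $\sigma=\mu$ and $\sigma=\nu$. The laws $\nu_s$ of $(1-s)X+sY$ form a generalized geodesic, along which $\Ent(\,\cdot\mid\mathrm{Leb})$ is convex \cite[Proposition~9.3.9]{AGS}. Therefore
\[
 0\leq\Ent(\nu_s\mid\mu)\leq s\Ent(\nu\mid\mu)-\E\bigl[(1-s)V(X)+sV(Y)-V((1-s)X+sY)\bigr].
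\]
After division by $s$, the bracket is at least $-K|X-Y|^2/2$, and it converges almost surely to $D_V(Y,X)$ as $s\to0$. We conclude by Fatou's lemma.
\end{proof}

The second lemma measures the effect of a reweighting on relative entropy. For $p,q\in(0,1)$, let
\[
 \kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $X\sim\mu$ and $Y\sim\nu$ be random vectors with values in $\Omega$, and let $G$ be a Borel function from $\Omega$ to a compact subinterval of $(0,1)$. Set $p=\E G(X)$ and $\PP^G=p^{-1}G(X)\PP$. Let $\mu^G=p^{-1}G\mu$ and $\nu^G$ be the laws of $X$ and $Y$ under $\PP^G$. Then
\[
 p\,\Ent(\nu^G\mid\mu^G)\leq\Ent(\nu\mid\mu)+\E\kl\bigl(G(X),G(Y)\bigr).
\]
\end{lemma}

\begin{proof}
Enlarge the probability space by a variable $B\in\{0,1\}$ with $\PP(B=1\mid X,Y)=G(X)$. We expand $J=\Ent(\law(Y,B)\mid\law(X,B))$ by the chain rule in two ways. Given $B=1$, the laws of $X$ and $Y$ are $\mu^G$ and $\nu^G$, so conditioning on $B$ gives $J\geq p\,\Ent(\nu^G\mid\mu^G)$. Conditioning on the first coordinate gives
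\[
 J=\Ent(\nu\mid\mu)+\E\kl\bigl(\E[G(X)\mid Y],G(Y)\bigr).
\]
Since $\kl$ is convex in its first argument, Jensen's inequality completes the proof.
\end{proof}

Together, the two lemmas give a quadratic two-map inequality even where $D_V$ is zero or negative. The second assertion below will be used in Section~\ref{sec:onesided}.

\begin{proposition}[Two-map inequality with effective curvature]\label{prop:twomap}
Let $\mu\in\Sc(\kappa,K,M)$, with $g$ as in \eqref{eq:class}. Let $(X,Y)$ be a Brenier pair with $X\sim\mu$, $Y\sim\nu$ and $\Ent(\nu\mid\mu)<\infty$. Then
\begin{equation}\label{eq:twomap}
 \frac{\kappa^*}2\,\E|X-Y|^2\leq\Ent(\nu\mid\mu).
\end{equation}
If $K=0$, then also
\begin{equation}\label{eq:twomap-g}
 \E\bigl(g(X)-g(Y)\bigr)^2\leq eM(M+2)\Ent(\nu\mid\mu).
\end{equation}
\end{proposition}

\begin{proof}
Let $\chi:\R\to\R$ be a smooth convex function such that
\begin{equation}\label{eq:chi}
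 \chi<0,\qquad\chi'\leq0,\qquad e^\chi(1-\chi')\leq1\qquad\text{on }[0,M],
\end{equation}
and set $G=1-e^{\chi\circ g}$. We first check that the potential of $\mu^G$ is semiconvex. The function $\xi=-\log(1-e^\chi)$ is convex on $[0,M]$, as a convex increasing function of $\chi$. By \eqref{eq:chi}, $\xi'=\chi'e^\chi/(1-e^\chi)$ takes its values in $[-1,0]$. Writing $\xi$ as the supremum of its tangents, we get
\[
 V-\log G=V+\xi\circ g=\sup_{u\in[0,M]}\bigl\{(1+\xi'(u))V-\xi'(u)\bar V+\xi(u)-u\xi'(u)\bigr\}.
\]
Up to a constant, each function in the supremum is a convex combination of $V$ and $\bar V$. Thus $V-\log G$ is $(-K)$-convex.

We may therefore apply Lemma~\ref{lem:bregman} under $\PP^G$, the relevant entropy being finite by Lemma~\ref{lem:reweight}. The two lemmas yield
\begin{equation}\label{eq:combined}
 \E\Bigl[G(X)D_{V-\log G}(Y,X)-\kl\bigl(G(X),G(Y)\bigr)\Bigr]\leq\Ent(\nu\mid\mu).
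\end{equation}
Let $x$ be a point where $V$ and $\bar V$ are differentiable. The terms $G(x)\log(G(x)/G(y))$ cancel in the following difference:
\begin{align*}
 G(x)D_{-\log G}(y,x)-\kl\bigl(G(x),G(y)\bigr)
 &=\nabla G(x)\cdot(y-x)+(1-G(x))\log\frac{1-G(y)}{1-G(x)}\\
 &=e^{\chi(g(x))}D_{\chi\circ g}(y,x).
\end{align*}
Moreover,
\[
 D_{\chi\circ g}(y,x)=D_\chi(g(y),g(x))+\chi'(g(x))\bigl(D_V(y,x)-D_{\bar V}(y,x)\bigr).
\]
With $\theta=e^{\chi(g(X))}$ and $\beta=-\chi'(g(X))$, inequality \eqref{eq:combined} becomes
\begin{equation}\label{eq:master}
 \E\Bigl[\bigl(1-(1+\beta)\theta\bigr)D_V(Y,X)+\beta\theta\,D_{\bar V}(Y,X)+\theta\,D_\chi(g(Y),g(X))\Bigr]\leq\Ent(\nu\mid\mu).
\end{equation}
The three coefficients are nonnegative by \eqref{eq:chi}.

To prove \eqref{eq:twomap}, fix $\varepsilon>0$ and choose $\chi(u)=-\varepsilon u-\log(1+\varepsilon)$, which satisfies \eqref{eq:chi}. Then $D_\chi=0$ and
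\[
 1-(1+\beta)\theta=1-e^{-\varepsilon g(X)}\leq1-e^{-\varepsilon M},\qquad\beta\theta\geq\frac\varepsilon{1+\varepsilon}e^{-\varepsilon M}.
\]
Insert $D_V(Y,X)\geq-K|X-Y|^2/2$ and $D_{\bar V}(Y,X)\geq\kappa|X-Y|^2/2$ in \eqref{eq:master}, and take the supremum over $\varepsilon$.

To prove \eqref{eq:twomap-g}, we may assume $M>0$. Choose $\chi(u)=(1-u/M)^2-1-\log(1+2/M)$. On $[0,M]$ we have $-2/M\leq\chi'\leq0$ and $e^{-1}\leq(1+2/M)e^\chi\leq1$, so \eqref{eq:chi} holds. Since $K=0$, the first two terms in \eqref{eq:master} are nonnegative. The third equals $\theta(g(X)-g(Y))^2/M^2$, and $\theta/M^2\geq1/(eM(M+2))$.
\end{proof}

The last ingredient is the coupling constructed in the proof of \cite[Theorem~2.1]{GMW}. We isolate it because it requires no convexity of the endpoints.

\begin{lemma}[Coupling of \cite{GMW}]\label{lem:coupling}
Let $\mu_0,\mu_1$ be absolutely continuous, with $\int e^{r|x|^2}\dd\mu_i<\infty$ for some $r>0$. Let $t\in[0,1]$, and let $\nu$ satisfy $H:=\Ent(\nu\mid\mu_t)<\infty$. There are random vectors $X_0,X_1,Y_0,Y_1$ such that
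\begin{enumerate}[label=\textup{(\roman*)}]
\item $X_0\sim\mu_0$, $X_1=\nabla\Phi(X_0)$ and $Y_1=\nabla\Phi(Y_0)$;
\item for $i=0,1$, $(X_i,Y_i)$ is a Brenier pair and $\Ent(\law(Y_i)\mid\mu_i)\leq H$;
\item $W_2(\mu_t,\nu)\leq(1-t)\|X_0-Y_0\|_{L^2}+t\|X_1-Y_1\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nu=f\mu_t$, and set $\nu_0=(f\circ F_t)\mu_0$ and $\nu_1=(\nabla\Phi)_\#\nu_0$. Then $(F_t)_\#\nu_0=\nu$ and $\Ent(\nu_1\mid\mu_1)\leq\Ent(\nu_0\mid\mu_0)=H$. Each $\nu_i$ is absolutely continuous, and it belongs to $\Pp_2(\R^n)$ because $r\int|x|^2\dd\nu_i\leq H+\log\int e^{r|x|^2}\dd\mu_i$.

Denote by $\nabla b$ the optimal map sending $\mu_0$ to $\nu_1$. Starting from $X_0\sim\mu_0$, put
\[
 X_1=\nabla\Phi(X_0),\qquad Y_1=\nabla b(X_0),\qquad Y_0=\nabla\Phi^*(Y_1).
\]
The maps $\nabla\Phi$ and $\nabla\Phi^*$ are inverse to each other outside null sets of $\mu_0$ and $\mu_1$, so $Y_0\sim\nu_0$ and $Y_1=\nabla\Phi(Y_0)$. In the same way, $X_0=\nabla b^*(Y_1)$. Hence $(X_1,Y_1)$ is a Brenier pair with $Z=X_0$, and $(X_0,Y_0)$ is one with $Z=Y_1$. Finally, $F_t(X_0)\sim\mu_t$ and $F_t(Y_0)\sim\nu$, so (iii) follows from the triangle inequality in $L^2$.
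\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Positivity of $\kappa_i^*$ follows from \eqref{eq:kstar-bounds}. Each potential has a strongly convex minorant, so Lemma~\ref{lem:coupling} applies whenever $H=\Ent(\nu\mid\mu_t)$ is finite. By (ii) and \eqref{eq:twomap}, $\|X_i-Y_i\|_{L^2}\leq\sqrt{2H/\kappa_i^*}$ for $i=0,1$. Substituting these bounds in (iii) proves the theorem.
\end{proof}

\section{Talagrand constants for log-concave endpoints}\label{sec:logconcave}

For a log-concave measure, the hypothesis of Theorem~\ref{thm:main} amounts to strict convexity of the potential at a single scale. If $\mu=e^{-V}\mathbf 1_\Omega\dd x$ with $V$ convex, define
\[
 \ell(\mu)=\sup\Bigl\{|x-y|:\ x,y\in\Omega,\ V(x)+V(y)-2V\Bigl(\frac{x+y}2\Bigr)\leq1\Bigr\}\in(0,+\infty].
\]
This length depends on a single level of the modulus of convexity of $V$, which Milman and Sodin \cite{MS} used to study the isoperimetry of $\mu$ itself. It is at most the diameter of $\Omega$, and at most $2/\sqrt\kappa$ if $V$ is $\kappa$-convex. If $V-|\cdot|^p$ is convex for some $p\geq2$, then $\ell(\mu)\leq2$, because $|x|^p+|y|^p-2|\frac{x+y}2|^p\geq2|\frac{x-y}2|^p$.

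\begin{theorem}[Interpolation of log-concave measures]\label{thm:logconcave}
Let $\mu_0,\mu_1$ be log-concave probability measures on $\R^n$. For $t\in(0,1)$,
\begin{equation}\label{eq:ell}
 \T(\mu_t)\leq\frac{9e}4\bigl((1-t)\ell(\mu_0)+t\ell(\mu_1)\bigr)^2.
\end{equation}
Every log-concave probability measure $\mu$ satisfies
\begin{equation}\label{eq:ell-sharp}
 \frac1{6e}\,\ell(\mu)^2\leq\T^\sharp(\mu)\leq\frac{9e}4\,\ell(\mu)^2.
\end{equation}
In particular, \eqref{eq:intro-sharp} holds.
\end{theorem}

\begin{lemma}\label{lem:scale}
If $\mu$ is log-concave and $\ell=\ell(\mu)<\infty$, then $\mu\in\Sc(2/\ell^2,0,5/4)$.
\end{lemma}

\begin{proof}
Since $\Omega$ is open and $V$ is continuous, $V(x)+V(y)-2V(\frac{x+y}2)\geq1$ whenever $x,y\in\Omega$ and $|x-y|=\ell$. Fix distinct $x,y\in\Omega$ and $p\in\partial V(x)$, and let $u=(y-x)/|y-x|$. The function
\[
 \varphi(r)=V(x+ru)-V(x)-r\,p\cdot u,\qquad0\leq r\leq|y-x|,
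\]
is convex and nondecreasing, and $\varphi(0)=0$. Its second differences of step $\ell/2$ are at least $1$. By induction, $\varphi(j\ell/2)\geq j(j-1)/2$ for every integer $0\leq j\leq2|y-x|/\ell$. For the largest such $j$,
\[
 V(y)-V(x)-p\cdot(y-x)\geq\frac{j(j-1)}2\geq\frac{(j+1)^2-5}4\geq\frac{|y-x|^2}{\ell^2}-\frac54,
\]
where the middle inequality is $(j-2)^2\geq0$. Hence the $(2/\ell^2)$-convex function
\[
 \bar V(y)=\sup_{x\in\Omega,\ p\in\partial V(x)}\Bigl\{V(x)+p\cdot(y-x)+\frac{|y-x|^2}{\ell^2}-\frac54\Bigr\}
\]
satisfies $\bar V\leq V$. Taking $x=y$ shows that $\bar V\geq V-5/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
For the parameters in Lemma~\ref{lem:scale}, \eqref{eq:kstar-bounds} gives $2/\kappa^*\leq9e\ell^2/4$. Thus \eqref{eq:ell} follows from Theorem~\ref{thm:main}. If $\mu'$ has a log-concave density with respect to $\mu$, then $\ell(\mu')\leq\ell(\mu)$. Applying \eqref{eq:ell} with both endpoints equal to $\mu'$ proves the upper bound in \eqref{eq:ell-sharp}.

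For the lower bound, let $x\neq y$ be admissible in the definition of $\ell(\mu)$, and set $R=|x-y|$. Let $A$ be an affine function equal to $V$ at $x$ and $y$. The convex function $V-A$ vanishes at both ends of $[x,y]$ and is at least $-1/2$ at the midpoint. Hence $-1\leq V-A\leq0$ on $[x,y]$. Let $\mu'$ be the normalized restriction of $e^A\mu$ to the cylinder with axis $[x,y]$ and radius $r$. As $r\to0$, the law of the axial coordinate under $\mu'$ converges to a law on an interval of length $R$ with density at least $1/(eR)$. The variance of this law is at least $R^2/(12e)$. Since $\T(\mu')\geq2C_P(\mu')$, we obtain $\T^\sharp(\mu)\geq R^2/(6e)$.

Finally, \eqref{eq:ell} and \eqref{eq:ell-sharp} give \eqref{eq:intro-sharp}, because $\frac{9e}4\cdot6e<100$.
\end{proof}

For bounded supports, a direct choice of $\bar V$ gives a better constant.

\begin{corollary}\label{cor:ball}
For $i=0,1$, let $\mu_i$ be log-concave and supported in a ball of radius $R_i$. Then $\T(\mu_t)\leq e((1-t)R_0+tR_1)^2$ for all $t\in[0,1]$.
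\end{corollary}

\begin{proof}
If $V$ is convex and $\Omega\subset B(x_0,R)$, the choice $g=\frac\kappa2(R^2-|x-x_0|^2)$ shows that $\mu\in\Sc(\kappa,0,\kappa R^2/2)$ for every $\kappa>0$. By \eqref{eq:kstar-bounds}, $2/\kappa^*\leq eR^2+2e/\kappa$. Apply Theorem~\ref{thm:main} and let $\kappa\to\infty$.
\end{proof}

\begin{remark}
For endpoints in $\Sc(1,0,M)$, Theorem~\ref{thm:main} gives $\T(\mu_t)\leq2e(1+M)$. The linear growth in $M$ is optimal. Indeed, the uniform measure on $(-\sqrt{2M},\sqrt{2M})$ belongs to this class and has variance $2M/3$.
\end{remark}

\section{Large perturbations of one endpoint}\label{sec:onesided}

We now remove the restriction on the parameters of one endpoint. By time reversal, it does not matter which one.

\begin{theorem}[Interpolation with one unrestricted endpoint]\label{thm:onesided}
Let $\mu_0$ be the probability measure proportional to $e^{-U}\mu$, where $\mu\in\Sc(\kappa_0,K_0,M_0)$ and $U:\R^n\to\R$ is $L$-Lipschitz. Let $\mu_1\in\Sc(\kappa_1,K_1,M_1)$ with $K_1M_1<\kappa_1$. Set
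\[
 m=M_0+\frac{L^2}{\kappa_0},\qquad\Lambda=1+\frac{K_0M_0}{\kappa_0}.
\]
Then, for all $t\in[0,1]$ and with a universal constant $C$,
\[
 \T(\mu_t)\leq Ce^{3m}\left(\frac{(1-t)^2}{\kappa_0}+\frac{\Lambda t^2}{\kappa_1^*}\right).
\]
\end{theorem}

The idea is to keep the map $\nabla\Phi$ and to reweight the optimal plan so that its first marginal becomes log-concave. The second marginal is then multiplied by a function of $\nabla\Phi^*$, whose regularity we do not control. Lemma~\ref{lem:reweight} only involves the increments of the weight along the coupling, and these can be estimated at the first endpoint.

To return to $\mu_t$, we use the perturbation theorem of Gozlan, Roberto and Samson \cite[Corollary~1.7]{GRS}: if $\sigma$ and $e^\varphi\sigma$ are probability measures on $\R^n$ and $\varphi$ is bounded, then
\begin{equation}\label{eq:GRS}
 \T(e^\varphi\sigma)\leq8e^{\sup\varphi-\inf\varphi}\,\T(\sigma).
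\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
\emph{Step 1: a log-concave reference measure.}
Let $V=\bar V+g$ be the potential of $\mu$, as in \eqref{eq:class}. We split $U$ into a semiconvex part and a bounded part, following an idea of Miclo (see \cite{BGMZ}). The function
\[
 \tilde U(x)=\sup_{z\in\R^n}\Bigl\{U(z)-\frac{\kappa_0}4|x-z|^2\Bigr\}
\]
is $L$-Lipschitz and $(-\kappa_0/2)$-convex, and $0\leq\tilde U-U\leq L^2/\kappa_0$. Put
\[
 \alpha=\frac{\kappa_0}{2(\kappa_0+K_0)},\qquad\hat V=\bar V+\tilde U+\alpha g=(1-\alpha)\bar V+\alpha V+\tilde U.
\]
The function $\hat V$ is convex, since $(1-\alpha)\kappa_0-\alpha K_0-\kappa_0/2=0$. Also, $\bar V+\tilde U$ is $(\kappa_0/2)$-convex. The probability measure $\hat\mu_0$ proportional to $e^{-\hat V}\mathbf 1_\Omega\dd x$ therefore belongs to $\Sc(\kappa_0/2,0,\alpha M_0)$, with bounded part $\alpha g$. Moreover, $\mu_0$ is proportional to $e^{-\phi}\hat\mu_0$, where
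\[
 \phi=(1-\alpha)g+U-\tilde U+\frac{L^2}{\kappa_0},\qquad0\leq\phi\leq m.
\]
Set $\hat\mu_t=(F_t)_\#\hat\mu_0$. Each $\hat\mu_t$ is equivalent to $\mu_t$, with a density whose logarithm has oscillation at most $m$. In particular, $\hat\mu_0$ and $\hat\mu_1$ satisfy the hypotheses of Lemma~\ref{lem:coupling}, and $\nabla\Phi$ is the Brenier map between them. Fix $\nu$ with $H=\Ent(\nu\mid\hat\mu_t)<\infty$, and let $X_0,X_1,Y_0,Y_1$ be given by that lemma for the geodesic $(\hat\mu_t)$.

\smallskip
\emph{Step 2: the first endpoint.}
Proposition~\ref{prop:twomap} for $\hat\mu_0$, together with \eqref{eq:kstar-bounds}, gives
\begin{equation}\label{eq:first}
 \E|X_0-Y_0|^2\leq\frac{4e(1+m)}{\kappa_0}H.
\end{equation}
Applying \eqref{eq:twomap-g} to $\alpha g$ and dividing by $\alpha^2$, we also get
\[
 \E\bigl(g(X_0)-g(Y_0)\bigr)^2\leq eM_0\Bigl(M_0+4+\frac{4K_0}{\kappa_0}\Bigr)H.
\]
Since $U-\tilde U$ is $2L$-Lipschitz and $L^2/\kappa_0\leq m$, these two estimates imply
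\begin{equation}\label{eq:phi}
 \E\bigl(\phi(X_0)-\phi(Y_0)\bigr)^2\leq C(1+m)^2\Lambda H.
\end{equation}

\smallskip
\emph{Step 3: the second endpoint.}
Let $G=e^{-\phi}/2$, so that $e^{-m}/2\leq G\leq1/2$. We claim that
\begin{equation}\label{eq:kl}
 \kl\bigl(G(x),G(y)\bigr)\leq\tfrac12\bigl(\phi(x)-\phi(y)\bigr)^2.
\end{equation}
Indeed, with $u=\log\frac G{1-G}$ and $A(r)=\log(1+e^r)$, the left-hand side is $D_A(u(y),u(x))$. This is at most $(u(x)-u(y))^2/8$, since $A''\leq1/4$. As a function of $\phi\geq0$, $u$ has derivative $-1/(1-G)\in[-2,-1]$, which proves \eqref{eq:kl}.

Let $p=\E G(X_0)$ and $\PP^G=p^{-1}G(X_0)\PP$. Under $\PP^G$, the law of $X_0$ is $\mu_0$, and hence the law of $X_1$ is $\mu_1$. Denote by $\nu_i^G$ the law of $Y_i$ under $\PP^G$. Since $Y_1=\nabla\Phi(Y_0)$, the data processing inequality, Lemma~\ref{lem:reweight} for $(X_0,Y_0)$, and \eqref{eq:kl} give
\[
 p\,\Ent(\nu_1^G\mid\mu_1)\leq p\,\Ent(\nu_0^G\mid\mu_0)\leq H+\tfrac12\E\bigl(\phi(X_0)-\phi(Y_0)\bigr)^2.
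\]
On the other hand, $(X_1,Y_1)$ is still a Brenier pair under $\PP^G$. Thus \eqref{eq:twomap} for $\mu_1$ gives
\[
 \frac{\kappa_1^*}2\,\E\bigl[G(X_0)|X_1-Y_1|^2\bigr]\leq p\,\Ent(\nu_1^G\mid\mu_1).
\]
Using $G\geq e^{-m}/2$ and \eqref{eq:phi}, we conclude that
\begin{equation}\label{eq:second}
 \E|X_1-Y_1|^2\leq\frac{Ce^m(1+m)^2\Lambda}{\kappa_1^*}H.
\end{equation}

\smallskip
\emph{Step 4: removing the weight.}
By \eqref{eq:first}, \eqref{eq:second} and Lemma~\ref{lem:coupling}(iii),
\[
 \T(\hat\mu_t)\leq Ce^m(1+m)^2\left(\frac{(1-t)^2}{\kappa_0}+\frac{\Lambda t^2}{\kappa_1^*}\right).
\]
By \eqref{eq:GRS}, $\T(\mu_t)\leq8e^m\T(\hat\mu_t)$. The theorem follows because $(1+m)^2\leq2e^m$.
\end{proof}

\begin{corollary}\label{cor:examples}
Let $\mu_1$ be as in Theorem~\ref{thm:onesided}, and let $t\in[0,1]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\mu_0=\sigma*N(0,I)$, where $\sigma$ is a probability measure supported in $B(0,R)$, then
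\[
 \T(\mu_t)\leq Ce^{3R^2}\Bigl((1-t)^2+\frac{t^2}{\kappa_1^*}\Bigr).
\]
\item If $\mu_0=e^{-V}\dd x$, where $V\in C^2(\R^n)$ satisfies $\nabla^2V\geq-KI$ on $B(0,R)$ and $\nabla^2V\geq\kappa I$ elsewhere, with $K\geq0$ and $\kappa>0$, then
\[
 \T(\mu_t)\leq Ce^{3(K+\kappa)^2R^2/\kappa}\Bigl(\frac{(1-t)^2}\kappa+\frac{t^2}{\kappa_1^*}\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:onesided} with $K_0=M_0=0$. For (i), take $\mu=N(0,I)$ and the $R$-Lipschitz function $U(x)=-\log\int e^{x\cdot z-|z|^2/2}\dd\sigma(z)$. For (ii), let $\zeta(x)=|x|^2/2$ on $B(0,R)$ and $\zeta(x)=R|x|-R^2/2$ elsewhere. This function is convex and $R$-Lipschitz, and $V+(K+\kappa)\zeta$ is $\kappa$-convex. Take $U=-(K+\kappa)\zeta$.
\end{proof}

\section{A counterexample in dimension three}\label{sec:counter}

By \eqref{eq:GRS}, every measure in $\Sc(1,K,M)$ has Talagrand constant at most $16e^M$, whatever the value of $K$. We show that the constant of an interpolant does depend on $K$. In the example, $\mu_t$ lies close to a finely corrugated surface, on which intrinsic distances are much larger than Euclidean ones.

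\begin{proposition}[Instability under bounded perturbations]\label{prop:counter}
Let $M>0$ and $t\in(0,1)$. There is $c(M,t)>0$ such that, for all sufficiently large $K$, there exist $\mu_0\in\Sc(1,K,M)$ and a Gaussian measure $\mu_1\in\Sc(1,0,0)$ on $\R^3$ with
\[
 \tfrac12\T(\mu_t)\geq C_P(\mu_t)\geq c(M,t)K.
\]
\end{proposition}

\begin{proof}
We choose successively an amplitude $a\in(0,1/2]$ depending only on $M$, a large frequency $N\geq1$, and a small $\delta>0$. Subscripts on $\psi$ denote partial derivatives.

\smallskip
\emph{Step 1: the transport map.}
Define
\[
 w(r)=e^{-r^2}\sin(Nr),\qquad\psi(z)=a\,w(z_1)\arctan z_2,\qquad S(z)=(z_1+\delta\psi_1,\ z_2+\psi_2,\ z_3),
\]
and the invertible linear maps
\[
 Az=(z_1,\ z_2-\delta z_3,\ \delta^2z_3),\qquad Bz=(z_1,\ \delta z_2,\ z_2+\delta z_3).
\]
Their operator norms are at most $2$ for small $\delta$, and $A^{\mathsf T}B=\diag(1,\delta,\delta^3)$. Hence
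\[
 A^{\mathsf T}BS=\nabla\Psi,\qquad\text{where}\quad\Psi(z)=\tfrac12(z_1^2+\delta z_2^2+\delta^3z_3^2)+\delta\psi(z).
\]
We have $|\psi_{22}|\leq1/2$. Uniformly in $z$, the upper $2\times2$ block of $\nabla^2\Psi$ has trace $1+O(\delta)$ and determinant at least $\delta/2-O(\delta^2)$. For small $\delta$, the function $\Psi$ is thus strongly convex, and $S$ is a diffeomorphism of $\R^3$.

Let $Z$ be a random vector such that $S(Z)\sim N(0,I)$. Let $\mu_0$ and $\mu_1$ be the laws of $X=AZ$ and $Y=BS(Z)$. Then $Y=\nabla(\Psi\circ A^{-1})(X)$, so $\mu_t$ is the law of $(1-t)X+tY$. The measure $\mu_1$ is Gaussian and belongs to $\Sc(1/4,0,0)$.

\smallskip
\emph{Step 2: the parameters of $\mu_0$.}
The density of $Z$ is $(2\pi)^{-3/2}e^{-|z|^2/2-q_\delta(z)}$, where
\[
 q_\delta=\delta z_1\psi_1+\tfrac12\delta^2\psi_1^2+z_2\psi_2+\tfrac12\psi_2^2-\log\bigl((1+\delta\psi_{11})(1+\psi_{22})-\delta\psi_{12}^2\bigr).
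\]
This function does not depend on $z_3$. As $\delta\to0$, it converges uniformly, with its derivatives of order at most two, to $q_0=z_2\psi_2+\psi_2^2/2-\log(1+\psi_{22})$. Since $\psi_2=aw(z_1)/(1+z_2^2)$ and $|w^{(i)}|\leq CN^i$ for $i\leq2$, there is a universal $C_0$ such that, for small $\delta\geq0$,
\[
 |\partial_1^i\partial_2^jq_\delta|\leq C_0aN^i,\qquad i+j\leq2.
\]
Fix $a$ so that $2C_0a\leq\min(1,M)$. Then $q_\delta$ has oscillation at most $M$ and, for $v\in\R^3$,
\[
 |v|^2+\nabla^2q_\delta(v,v)\geq-\tfrac12N^2v_1^2-N|v_1v_2|+\tfrac12v_2^2\geq-N^2v_1^2\geq-N^2|Av|^2.
\]
As $x\mapsto|A^{-1}x|^2/2$ is $\frac14$-convex, this shows that $\mu_0\in\Sc(1/4,N^2,M)$.

\smallskip
\emph{Step 3: a test function.}
Set
\[
 \Xi_\delta=\diag\bigl(1,(1-t)^{-1},t^{-1}\bigr)\bigl((1-t)X+tY\bigr),
\]
so that $C_P(\mu_t)\geq\min(t,1-t)^2\,C_P(\law(\Xi_\delta))$. Viewed as a function of $z$, $\Xi_\delta$ has at most linear growth, uniformly for small $\delta$. As $\delta\to0$, it converges pointwise to
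\[
 \Xi_0=\bigl(z_1,z_2,s(z_1,z_2)\bigr),\qquad s(z_1,z_2)=z_2+\frac{a\,w(z_1)}{1+z_2^2}.
\]
Define
\[
 f(r)=\frac1{N^2}\int_0^rw'(\tau)^2\dd\tau,\qquad\lambda(u)=\frac{w'(u_1)(1+u_2^2)}{aN^2},\qquad F(u)=f(u_1)+\lambda(u)\bigl(u_3-s(u_1,u_2)\bigr).
\]
Both $F$ and $\nabla F$ have polynomial growth. After a cutoff, $F$ is therefore admissible in the Poincar\'e inequality for $\law(\Xi_\delta)$. Dominated convergence gives
\[
 \liminf_{\delta\to0}C_P(\law(\Xi_\delta))\geq\frac{\Var F(\Xi_0)}{\E|\nabla F(\Xi_0)|^2},
\]
where $z$ now has density $(2\pi)^{-3/2}e^{-|z|^2/2-q_0}$. This density is within a factor $e^{1/2}$ of the standard Gaussian density.

By construction, $f'=\lambda\,\partial_1s$. On the surface $u_3=s(u_1,u_2)$ we thus have
\[
 F=f(u_1),\qquad\nabla F=\lambda\,(0,-\partial_2s,1).
\]
Since $|\partial_2s|\leq3/2$ and $|w'|\leq2N$, it follows that $\E|\nabla F(\Xi_0)|^2\leq C/(aN)^2$. The functions $f$ are bounded uniformly in $N$. By the Riemann--Lebesgue lemma, they converge pointwise, as $N\to\infty$, to the nonconstant function $r\mapsto\frac12\int_0^re^{-2\tau^2}\dd\tau$. Hence $\Var F(\Xi_0)\geq c$ for large $N$. For each such $N$ and all small enough $\delta$,
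\[
 C_P(\mu_t)\geq c\min(t,1-t)^2a^2N^2.
\]
Finally, dilate both endpoints by $1/2$. They then belong to $\Sc(1,4N^2,M)$ and $\Sc(1,0,0)$, and $C_P(\mu_t)$ is divided by $4$. Taking $N=\sqrt K/2$ completes the proof.
\end{proof}

\end{document}
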